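# Hidden Causal Graphs from Unobserved Contexts: Generic Identifiability When All Links Switch Independently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real systems contain unmeasured variables, and their causal links may be active only at certain times or places. Both features are usually regarded as obstacles to causal discovery. We show that the second can overcome the first. We study nonparametric models whose links switch independently, with unobserved indicators and generic frequencies, under a faithfulness condition that holds for almost all linear Gaussian models.

If all links switch, the unlabeled observed distributions and their frequencies determine every *reduced* causal graph, including its hidden variables, orientations and cycles. Reducedness excludes only feedback without a separate outlet and branching hidden sources that confound nothing. For acyclic graphs we show that this restriction is necessary. No pure children are needed, and there may be arbitrarily many hidden variables per observed one. We give a consistent estimator for increasingly persistent patterns with known rate bounds. If only some links switch, their number and their effect on the independence structure are still determined.

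Finally, if the graph is acyclic and all links are driven by generic finite Markov chains, the time course of pairwise independencies alone determines the skeleton of the subgraph formed by treks between observed variables, up to Whitney's 2-isomorphism.

*AMS Mathematics Subject Classification:* 62D20, 62H22, 62R01.

*Keywords:* causality, latent variables, non-stationarity, regimes, antimatroids, Horn matrices.

## 1 Introduction

Many scientific questions concern variables that nobody has measured. A dependence between two climate records may be carried by a large network of intermediate processes, and one would like to know that network.

For stationary nonparametric models this is largely impossible. Hidden variables can be rearranged without affecting the observations [2]. Even arbitrary experiments on the observed variables determine only a coarse summary of an acyclic graph, its mDAG [3].

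Real systems also change. Rabel and Runge [1] study hidden-context causal discovery (HCCD), where links appear and disappear under unobserved indicators. One of their goals is to attribute the observed changes to the model. They achieve this for ancestral union graphs with maximal state graphs, and leave cycles and inducing paths open. They also notice that a changing link can sometimes expose an inducing path. This suggests a broader question: **how much of the hidden graph can changing links expose?**

Under the assumptions of §3, and if all links change, they generically expose all of it apart from two kinds of redundancy. A small example shows where the information is.

**Example 1.1.** We observe one variable $X$ and find four distributions. Both $L_1\to X\leftarrow L_2$ and $L_3\to L_2\to L_1\to X$ can produce these same four distributions by switching links. For the first graph, independent switching forces a relation $w_1w_2=w_3w_4$ among their frequencies, in some order. For the chain, generically no such relation holds.

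**Choice of Inductive Bias:** We adopt the modularity principle of [1]: different links change independently. Mechanisms are nonparametric. For most results, the arrangement of the changes in time or space is unrestricted.

**Challenges:** A regime does not come with a list of its active links, and the number of links is unknown. An inactive link masks changes upstream of it, so the observed regimes do not form a product space. Moreover, a fixed set of observed variables admits only finitely many multi-valued independence structures in the sense of [1]. These cannot distinguish infinitely many hidden graphs.

**Approach:** The masking itself encodes the graph. We recover it from algebraic relations among the regime frequencies, and then read off the head and tail of each link.

**Contributions:** For independently switching links, we

- identify the number of switching links and the map from states to independence structures, for faithful models with generic frequencies, allowing hidden variables, cycles and permanent links (Theorem 1);
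- identify the entire graph if, in addition, it is reduced and all links switch (Theorem 2), and characterize equivalence completely for acyclic graphs in which all links switch (Corollary 5.3);
- estimate the graph of Theorem 2 consistently from increasingly persistent patterns with known rate bounds (Theorem 3);
- show that for generic Markov indicators identification needs no growing persistence, and that pairwise independencies alone then determine the trek skeleton up to 2-isomorphism, if the graph is acyclic and all links switch (Theorem 4).

**Remark 1.2 (Nomenclature).** A *state* is a set of active switching links. A *regime* is an observed distribution. Many states can produce the same regime.

## 2 Related Literature

**Hidden structure in a single distribution** is usually identified through parametric restrictions and conditions on the children of hidden variables [4, 5]. The most general result we know is that of Dai et al. [6], who characterize equivalence of linear non-Gaussian models with arbitrary hidden structure and cycles. There, a hidden variable with one child can always be eliminated. Our result uses switching in place of linearity, and it also identifies such variables.

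**Multiple contexts** help to orient links between observed variables [10, 11, 12] and to identify latent graphs under restrictions on the measurement process [7, 8]. With linear mechanisms and an intervention on each latent variable, there may be more latent than observed variables [9]. Work on switching models, such as [13], identifies the regimes themselves. We ask what hidden graph lies behind them.

The idea that **masking reveals upstream structure** appears in nested effects models [14], where perturbations are labeled, and in loss tomography [15], where the network is a tree and losses are observed at its leaves.

Our main tool comes from **algebraic statistics**. Our regimes form an antimatroid [16], and their frequencies have the same form as in conjunctive Bayesian networks [17]. Lemma B.1 is an instance of the uniqueness of minimal Horn matrices [18, 19], which Duarte, Marigliano and Sturmfels [19, Cor. 16] use to compare staged trees. We include a direct proof. The new step is to reconstruct the causal structure from this invariant.

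For **Markov indicators** we use the exponential expansions familiar from aggregated Markov processes [20] and noise sensitivity [21]. Unlike Kruskal-type arguments [22], ours needs no rank condition on the emissions. The graphical step follows Lehman's idea of recovering a network from its terminal paths [23], with the complication that paths through colliders are not seen.

## 3 Underlying Model

### 3.1 Non-Stationary Models

**Notation 3.1.** Let $G$ be a finite directed graph without self-loops. Cycles and parallel links are allowed. A link points from its *tail* to its *head*. The links are divided into *switching* links $E$ and *permanent* links $F$. A fixed set $O$ of vertices is observed, and the others are hidden. Every vertex is assumed to have a path to $O$, since other vertices have no observable effect.

A state is a set $s\subseteq E$, and $G_s$ has the links $s\cup F$. Unless stated otherwise, paths are directed, repeat no vertex, and may have length zero.

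**Definition 3.2 (Switching SCM).** A structural causal model on $G$ has independent noises $\eta_v$ and equations
$$X_v=f_v\big((Y_e)_{e\text{ into }v},\eta_v\big),\qquad Y_e=\begin{cases}X_{\mathrm{tail}(e)}&e\in s\cup F,\\ y_e&\text{otherwise},\end{cases}$$
with constants $y_e$. Observed variables are real, and hidden ones take values in standard Borel spaces. In each state, the equations are assumed uniquely solvable with respect to every subset of variables [25]. This is automatic without cycles. We write $P_s$ for the law of $X_O$ in state $s$.

### 3.2 Model States

**Definition 3.3 (Visibility and Cores).** For $A\in O$, let $\mathrm{vis}_A(s)$ be the set of $e\in E$ whose head has a path to $A$ in $G_s$. Put
$$\mathrm{vis}(s)=\bigcup_A\mathrm{vis}_A(s),\qquad c_A(s)=s\cap\mathrm{vis}_A(s),\qquad c(s)=s\cap\mathrm{vis}(s).$$
We call $c(s)$ the *core* of $s$, and write $\Omega$ for the set of cores.

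Whether $e$ is visible does not depend on whether $e\in s$. The law of $X_A$ depends only on $c_A(s)$, and $P_s$ depends only on $c(s)$ (§A).

### 3.3 Assumptions and Goals

**Assumption 3.4 (Modularity).** State $s$ has frequency
$$\pi(s)=\prod_{e\in s}p_e\prod_{e\in E\setminus s}(1-p_e),\qquad p\in(0,1)^E.$$
This is assumed throughout, and $p$ is part of the model.

**Definition 3.5 (Faithfulness).** A model is *faithful* if:

- (F1) $X_A$ has different laws in $s$ and $s'$ whenever $c_A(s)\ne c_A(s')$.
- (F2) Two observed variables with a common ancestor in $G_s$ are dependent under $P_s$.
- (F3) A conditional dependence under $P_s$ also holds under $P_{s'}$ for all $s'\supseteq s$.

Conditions (F2) and (F3) follow from the usual statewise Markov and faithfulness properties. Condition (F1) is additional to the assumptions of [1]. It requires that changes among the ancestors of a variable do not cancel exactly.

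**Lemma 3.6.** On every graph, the linear model with standard Gaussian noises and $y_e=0$ is faithful for almost all coefficients.

**Definition 3.7 (Regime Law).** The *regime law* is $\mu=\sum_s\pi(s)\,\delta_{P_s}$.

The regime law lists the observed distributions and their frequencies, without labels. Our first goal is to find what $\mu$ determines (§4, §5). The second is to obtain it from data (§6, §7).

## 4 State-Space Construction

The core $H$ has frequency
$$w_H(p)=\prod_{e\in H}p_e\prod_{e\in\mathrm{vis}(H)\setminus H}(1-p_e).\tag{1}$$

We call $p$ *generic* if it avoids the exceptional set defined in §B.1. This set lies in the zero set of a nonzero polynomial with rational coefficients, and does not depend on the mechanisms. In particular, almost every $p$ is generic.

**Theorem 1 (State-Space Construction).** *Let $M$ and $M'$ be faithful models with the same regime law, and let $p$ be generic. Then $|E'|\ge|E|$. If equality holds, as it does when $p'$ is also generic, there is a bijection between $E$ and $E'$ under which, for every state $s$:*

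*(a) $\mathrm{vis}_A(s)=\mathrm{vis}'_A(s)$ for every $A\in O$;*

*(b) $P_s$ and $P'_s$ satisfy the same conditional independencies.*

Part (b) determines the map that [1] call indicator translation, up to the names of the links. Neither acyclicity nor maximality is required.

The proof is in §B. It first recovers from $\mu$, for most links, the sets of regimes in which that link is visibly on, visibly off, or visible at all. Some of these sets cancel when links are in series. A partition argument then reconstructs the series.

**Remark 4.1.** The restriction on $M'$ is needed. With non-generic frequencies, the chain in Example 1.1 imitates the smaller graph exactly.

## 5 Recovery of the Hidden Graph

In this section all links switch, so $F=\emptyset$. A *source* is a vertex without incoming links.

**Definition 5.1 (Reduced Graph).** The graph $G$ is *reduced* if:

- (R1) Every link is the first link of a path to an observed variable.
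- (R2) Every hidden source with several outgoing links has paths to two distinct observed variables that share no other vertex.

Condition (R1) is automatic without cycles. It excludes only feedback whose effects must return through the tail of the link before reaching $O$. Condition (R2) concerns sources only. Hidden variables may have a single child or no observed child, and they may have observed parents.

**Theorem 2 (Hidden Graph).** *Let $M$ and $M'$ be faithful models on reduced graphs in which all links switch, with the same regime law. Suppose that $p$ is generic, and that either $p'$ is generic or $|E'|\le|E|$. Then $G$ and $G'$ are isomorphic as directed graphs, by an isomorphism fixing every observed variable.*

For example, two observed variables suffice for reduced graphs of any size.

For an acyclic $G$, take every source violating (R2) and replace it by separate hidden sources, one per outgoing link. Call the resulting reduced graph $G^\circ$.

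**Proposition 5.2 (Necessity).** For acyclic $G$, faithful models on $G$ and on $G^\circ$ generate the same families $(P_s)_{s\subseteq E}$.

**Corollary 5.3 (Equivalence).** For acyclic $G,G'$ in which all links switch, the following are equivalent:

1. $G^\circ$ and $G'^\circ$ are isomorphic by an isomorphism fixing every observed variable.
2. Faithful models on $G$ and on $G'$ generate the same regime laws.
3. Some regime law is generated on both graphs by faithful models with generic frequencies.

Proofs are in §C.

## 6 Estimation from Data

We use the block patterns of [1], which cover temporal and spatial persistence. The $N$ data points are independent given their unknown states. They are divided into known blocks of size $b_N$. Let $\chi_N$ be the fraction of blocks on which the state is not constant, and let $\pi_N$ be the empirical distribution of states.

We compare laws on $\mathbb R^O$ by the Kolmogorov distance, and distributions over such laws by the associated Wasserstein distance $W_1$. For a graph with cores $\Omega$, define
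$$\mathrm{Vis}_e=\{H:e\in\mathrm{vis}(H)\},\quad \mathrm{On}_e=\{H:e\in H\},\quad \mathrm{Off}_e=\mathrm{Vis}_e\setminus\mathrm{On}_e.$$
For positive weights $u$ on $\Omega$, write $u(Z)=\sum_{H\in Z}u_H$ and put
$$\hat p_e(u)=\frac{u(\mathrm{On}_e)}{u(\mathrm{Vis}_e)},\qquad \Phi(u)=w(\hat p(u)).\tag{2}$$

**Algorithm 1** (tolerance $\varepsilon$).

1. Compute the empirical law of each block. Let $\hat\mu$ give these laws equal weight.
2. Find a distribution $\nu$ on these laws with $W_1(\nu,\hat\mu)\le\varepsilon^2$ and as few atoms as possible. Let $\hat w$ be its weights.
3. Declare univariate marginals of two atoms equal if they are within $\varepsilon$. Declare a pair independent in an atom if its joint law is within $\varepsilon$ of the product of its marginals.
4. Consider reduced graphs together with bijections from their cores to the atoms. Keep those for which equality of $c_A$ and absence of common ancestors match these declarations, and $\|\Phi(\hat w)-\hat w\|\le\varepsilon$. Return one with the fewest links, if any exists.

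The search is finite, since $|E|<|\Omega|$.

**Theorem 3 (Consistency).** *Let the model be faithful with generic $p$, on a reduced graph in which all links switch. Suppose $\varepsilon_N\to0$ and*
$$b_N^{-1/2}+\chi_N+\|\pi_N-\pi\|_1=o_P(\varepsilon_N^2).$$
*Then Algorithm 1 returns $G$, up to the names of hidden variables, with probability tending to one.*

The proof is in §D. No bound on the size of the graph is supplied, but choosing $\varepsilon_N$ requires a bound on the displayed rate.

## 7 Fixed Persistence and Independence Alone

Theorem 3 needs growing blocks, and it uses (F1). Temporal dynamics provide a different source of information.

**Assumption 7.1 (Markov Indicators).** Link $e$ is active at time $t$ when $r_e(\xi_e(t))=1$. Here the $r_e$ are non-constant binary functions, and the $\xi_e$ are independent stationary finite Markov chains with positive transition matrices $Q_e$. Given the chains, the observations are independent. Neither the chains nor their sizes are known.

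We require the non-degeneracy conditions of §E.1, relative to whichever process is observed. They hold for almost all transition matrices.

A *trek* is a collider-free path in the skeleton, with distinct observed endpoints and hidden interior. The *trek graph* consists of $O$ and all treks. Let $\widehat G$ be its skeleton, with one additional *virtual edge* for each pair of observed variables. Let $I(s)$ be the set of dependent observed pairs in state $s$.

**Theorem 4 (Markov Indicators).** *Among models with non-degenerate Markov indicators, the following hold.*

*(a) For faithful models, the joint laws of $X_O$ at three distinct times determine the regime law.*

*(b) For acyclic models with $|O|\ge2$ that satisfy (F2) and in which all links switch, the three-time laws of $I(s(t))$ determine the number of hidden variables in the trek graph. They also determine $\widehat G$, with its virtual edges labeled, up to 2-isomorphism, and up to isomorphism if $\widehat G$ is 3-connected.*

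The proof is in §E. By (a), Theorems 1 and 2 apply at fixed persistence. Part (b) does not use (F1). With two observed variables, its input is the single binary process recording whether they are dependent.

## 8 Conclusion

An inactive link masks the links behind it, and independent switching records this masking in the regime frequencies. For faithful models with generic frequencies in which all links switch, that record determines the reduced graph.

**Limitations:** Recovery of the whole graph requires every link to switch. With permanent links we obtain only Theorem 1, and the ambiguous inducing-path example of [1] remains ambiguous. Condition (F1) can fail if the data are standardized within regimes. Remote links are rarely visible and there may be exponentially many regimes, so we make no claim of statistical or computational efficiency. Theorem 4 concerns identifiability only. We do not treat lagged links, and we report no numerical experiments.

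**Strengths:** The results need no parametric form, no context labels and no bound on the number of hidden variables. Theorems 1–3 allow feedback and use no model for the order of the regimes.

## References

1. M. Rabel, J. Runge. Context-specific causal graph discovery with unobserved contexts: non-stationarity, regimes and spatio-temporal patterns. arXiv, November 2025.
2. R. Evans. Graphs for margins of Bayesian networks. *Scand. J. Stat.*, 2016.
3. M. Maciel Ansanelli, E. Wolfe, R. Spekkens. Everything that can be learned about a causal structure with latent variables by observational and interventional probing schemes. arXiv:2407.01686.
4. J. Adams, N. Hansen, K. Zhang. Identification of partially observed linear causal models: graphical conditions for the non-Gaussian and heterogeneous cases. NeurIPS, 2021.
5. B. Huang et al. Latent hierarchical causal structure discovery with rank constraints. NeurIPS, 2022.
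6. H. Dai, I. Albrecht, P. Spirtes, K. Zhang. Distributional equivalence in linear non-Gaussian latent-variable cyclic causal models: characterization and learning. arXiv:2603.04780.
7. Y. Jiang, B. Aragam. Learning nonparametric latent causal graphs with unknown interventions. NeurIPS, 2023.
8. I. Ng et al. Causal representation learning from general environments under nonparametric mixing. arXiv:2604.23800.
9. P. Leyes Carreno, C. Meroni, A. Seigal. Linear causal disentanglement via higher-order cumulants. arXiv, 2024.
10. J. Mooij, S. Magliacane, T. Claassen. Joint causal inference from multiple contexts. *JMLR*, 2020.
11. B. Huang et al. Causal discovery from heterogeneous/nonstationary data. *JMLR*, 2020.
12. S. Guo, V. Tóth, B. Schölkopf, F. Huszár. Causal de Finetti. NeurIPS, 2023.
13. C. Balsells-Rodas et al. On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.
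14. F. Markowetz, J. Bloch, R. Spang. Non-transcriptional pathway features reconstructed from secondary effects of RNA interference. *Bioinformatics*, 2005.
15. N. Duffield, J. Horowitz, F. Lo Presti, D. Towsley. Multicast topology inference from measured end-to-end loss. *IEEE Trans. Inf. Theory*, 2002.
16. B. Korte, L. Lovász, R. Schrader. *Greedoids*. Springer, 1991.
17. N. Beerenwinkel, N. Eriksson, B. Sturmfels. Conjunctive Bayesian networks. *Bernoulli*, 2007.
18. J. Huh. Varieties with maximum likelihood degree one. *J. Algebr. Stat.*, 2014.
19. E. Duarte, O. Marigliano, B. Sturmfels. Discrete statistical models with rational maximum likelihood estimator. *Bernoulli*, 2021.
20. D. Fredkin, J. Rice. On aggregated Markov processes. *J. Appl. Probab.*, 1986.
21. I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 1999.
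22. E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
23. A. Lehman. A solution of the Shannon switching game. *J. SIAM*, 1964.
24. H. Whitney. 2-isomorphic graphs. *Amer. J. Math.*, 1933.
25. S. Bongers, P. Forré, J. Peters, J. Mooij. Foundations of structural causal models with cycles and latent variables. *Ann. Statist.*, 2021.
26. J. Kiefer. On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.*, 1961.

## A Details on Models

**Lemma A.1.** If $s'$ agrees with $s$ on $\mathrm{vis}_A(s)$, then $G_s$ and $G_{s'}$ have the same paths to $A$. In particular, they have the same $\mathrm{vis}_A$ and $c_A$.

*Proof.* Follow a path to $A$ in either graph backwards. Inductively, each of its switching links lies in $\mathrm{vis}_A(s)$, and hence belongs to both states. ∎

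The ancestors of $A$ therefore satisfy the same equations in $s$ and in $c_A(s)$. So the law of $X_A$ depends only on $c_A(s)$, and likewise $P_s=P_{c(s)}$. Variables without a common ancestor are functions of disjoint sets of noises, and are independent.

The lemma also shows that the cores are the sets $H\subseteq\mathrm{vis}(H)$, and that $c(s)=H$ exactly when $s\cap\mathrm{vis}(H)=H$. This gives (1). Adding one visible link at a time leads through cores from $\emptyset$ to $E$, so $|E|<|\Omega|$.

*Proof of Lemma 3.6.* Unique solvability holds for almost all coefficients, and the covariances are rational functions of them. Their power series at zero are sums over pairs of walks with a common start, and have nonnegative coefficients.

The switching links that occur in the series of $\operatorname{Var}X_A$ are exactly those in $c_A(s)$. This gives (F1) almost everywhere. A common ancestor contributes a term to the covariance, which gives (F2).

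A conditional dependence is the non-vanishing of one of finitely many minors of the covariance matrix. A minor for $s'\supseteq s$ specializes to the minor for $s$ when the extra coefficients are set to zero. If the latter is not identically zero, neither is the former. This gives (F3) almost everywhere. ∎

## B Details on State-Space Construction

### B.1 An Invariant of the Frequencies

Visibility of $e$ does not depend on $e$, so $\hat p(w(p))=p$. Hence a positive vector $u$ lies in the image of $w$ exactly when $\Phi(u)=u$.

A *competitor* is a graph $G'$ with $|E'|\le|E|$, together with a bijection from its cores to $\Omega$. Its map $\Phi'$ is specified by at most $2|E|$ subsets of $\Omega$. There are thus only finitely many such maps.

Call $p$ **generic** if every equation $\Phi'(w(p))=w(p)$ that holds at $p$ holds identically. These equations are rational over $\mathbb Q$, so the exceptional set is as described in §4.

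For nonempty $Z\subseteq\Omega$, put
$$m(Z)=\#\{e:\mathrm{On}_e=Z\}+\#\{e:\mathrm{Off}_e=Z\}-\#\{e:\mathrm{Vis}_e=Z\}.$$

**Lemma B.1.** If $p$ is generic and $w(p)=w'(p')$ for a competitor, then $|E'|=|E|$ and $m=m'$.

*Proof.* By genericity, $w=w'\circ\psi$ on $(0,1)^E$, where $\psi=\hat p'\circ w$. The map $\psi$ has the smooth left inverse $\hat p\circ w'$, so its differential is injective. Thus $|E'|=|E|$, and the differential is invertible.

For $u>0$, the function
$$\ell(q)=\sum_Hu_H\log w_H(q)=\sum_e\big[u(\mathrm{On}_e)\log q_e+u(\mathrm{Off}_e)\log(1-q_e)\big]$$
has the unique critical point $\hat p(u)$. The same holds for the competitor, and $\ell=\ell'\circ\psi$. Hence $\psi(\hat p(u))=\hat p'(u)$, and so $\Phi=\Phi'$.

By (1) and (2),
$$\Phi_H(u)=\prod_{Z\ni H}u(Z)^{m(Z)}.$$
Distinct sets $Z$ give non-proportional linear forms. Unique factorization yields $m=m'$. ∎

### B.2 Links in Series

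The family $\Omega$ is closed under unions and contains $E$. An *up-set* is a subfamily closed under passing to larger cores. Both $\mathrm{On}_e$ and $\mathrm{Vis}_e$ are up-sets containing $E$, whereas $E\notin\mathrm{Off}_e$.

**Lemma B.2.**

(a) Every $H\in\mathrm{Vis}_e$ contains a member of $\mathrm{Off}_e$, and $H\cup\{e\}$ is a core.

(b) The $2|E|$ sets $\mathrm{On}_e,\mathrm{Off}_e$ are distinct and nonempty.

(c) An up-set disjoint from $\mathrm{Off}_e$ is contained in $\mathrm{On}_e$.

(d) If $\mathrm{Off}_e\cap\mathrm{Off}_f=\emptyset$, then $\mathrm{Vis}_e\subseteq\mathrm{On}_f$ or $\mathrm{Vis}_f\subseteq\mathrm{On}_e$.

*Proof.* (a) Take the switching links of a path from the head of $e$ to $O$ in $G_H$. The second claim is immediate.

(b) Non-emptiness follows from (a). Let $e\ne f$ and $H\in\mathrm{Off}_e$. If $\mathrm{Off}_e=\mathrm{Off}_f$, then $H\cup\{e\}$ lies in the second set but not the first. If $\mathrm{On}_e=\mathrm{On}_f$, then $f\in H\cup\{e\}$, so $H$ lies in the second set but not the first. Both cases are contradictory. Membership of $E$ separates On sets from Off sets.

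(c) If a member of the up-set lacks $e$, its union with a member of $\mathrm{Off}_e$ lies in both families.

(d) Otherwise, by (a), some member of $\mathrm{Off}_e$ lacks $f$ and some member of $\mathrm{Off}_f$ lacks $e$. Their union lies in both. ∎

Say that $f$ *follows* $e$ if $f$ is the only link with $\mathrm{Vis}_f=\mathrm{On}_e$. By (b), such an $f$ exists exactly when $m(\mathrm{On}_e)=0$, and each link follows at most one link. Also $\mathrm{Vis}_f\subsetneq\mathrm{Vis}_e$. So $E$ splits into maximal sequences $\theta=(e_1,\dots,e_k)$ in which each link follows the previous one. We call them *threads*.

The *base* $Y_\theta=\mathrm{Vis}_{e_1}$ is partitioned into
$$\mathrm{Off}_{e_1},\ \dots,\ \mathrm{Off}_{e_k},\ \mathrm{On}_{e_k}.$$
We call these parts the *levels* $0,\dots,k$.

Call $Z$ *listed* if $m(Z)\ne0$. All levels are listed, and the bases are exactly the sets with $m<0$. Every listed set is either an Off set or an up-set containing $E$.

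**Lemma B.3.** Let $m(Y)<0$. Among the partitions of $Y$ into at least two listed sets, those with no proper coarsening of this kind are exactly the level partitions of the threads with base $Y$. Different threads give different partitions.

*Proof.* We first show that if an up-set $Y$ is partitioned into at least two listed sets, then some part is $\mathrm{Off}_f$ with $\mathrm{Vis}_f=Y$.

Exactly one part contains $E$. It is an up-set, and the other parts are Off sets. By B.2(d), the corresponding Vis sets form a chain. Let $\mathrm{Vis}_f$ be the largest. It contains all the Off parts, and by B.2(c) it contains the remaining part. Thus $Y\subseteq\mathrm{Vis}_f$. The reverse inclusion follows from $\mathrm{Off}_f\subseteq Y$ and B.2(a).

If $m(Y)<0$, this $f$ is the first link $e_1$ of a thread. The other parts partition $\mathrm{On}_{e_1}$. If the thread continues, that set is not listed, so it consists of at least two parts. By the first step, $\mathrm{Off}_{e_2}$ is one of them. Repeating the argument shows that the partition refines the level partition of this thread.

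Finally, let $e\ne f$ start threads with base $Y$. Then $\mathrm{Off}_e$ meets $\mathrm{On}_f$ by B.2(a), and meets $\mathrm{Off}_f$ by B.2(d). So neither level partition refines the other. ∎

**Lemma B.4.** If $f$ follows $e$, then $f\in\mathrm{vis}_A(s)$ exactly when $e\in c_A(s)$.

*Proof.* The switching links of any path from the head of $f$ to $O$ form a core in $\mathrm{Vis}_f=\mathrm{On}_e$. Every such path therefore uses $e$, which proves one direction.

Take $H\in\mathrm{Off}_e$. The head of $f$ reaches $O$ in $G_{H\cup\{e\}}$, by a path through $e$. This path uses no link of $H$ before $e$, since otherwise $H\in\mathrm{Vis}_f=\mathrm{On}_e$. Thus the head of $f$ reaches the tail of $e$ by permanent links. This proves the other direction. ∎

### B.3 Matching the Links

**Proposition B.5.** In the setting of Lemma B.1, suppose that
$$c_A(H)=c_A(K)\iff c'_A(H)=c'_A(K)\qquad(A\in O;\ H,K\in\Omega).$$
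Let $\Delta$ be a set-valued map on $\Omega$ that is increasing for the inclusion orders of both graphs. Then there is a bijection between $E$ and $E'$ under which $\mathrm{vis}_A(s)=\mathrm{vis}'_A(s)$ and $\Delta(c(s))=\Delta(c'(s))$ for all $s$ and $A$.

*Proof.* By Lemmas B.1 and B.3, the threads of the two graphs correspond and have the same unordered level partitions. It remains to deal with the order of the levels.

An *assignment* $\sigma$ selects one part $\sigma_\theta$ for each thread. In either graph, a state $s$ induces an assignment: it selects level $i$ when $e_1,\dots,e_i$ is the longest initial segment of $\theta$ contained in $s$. Every assignment arises in this way.

If $H\notin Y_\theta$, no link of $\theta$ is visible in $H$. If $H$ is in level $i$, its visible links in $\theta$ are the active links $e_1,\dots,e_i$ and, if $i<k$, the inactive link $e_{i+1}$. The criterion $s\cap\mathrm{vis}(H)=H$ therefore says that $c(s)$ is the unique $H$ satisfying
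$$H\in Y_\theta\ \Longrightarrow\ H\in\sigma_\theta\qquad\text{for every }\theta.$$
This element $H(\sigma)$ of $\Omega$ is the same for both graphs.

Let $D(\sigma)$ be the disjoint union of $\Delta(H(\sigma))$ and the set of pairs $(\theta,A)$ for which changing $\sigma_\theta$ alone can change $c_A(H(\sigma))$. By hypothesis, $D$ is also the same for both graphs.

If $s$ induces $\sigma$, then
$$(\theta,A)\in D(\sigma)\iff e_1\in\mathrm{vis}_A(s).\tag{3}$$
Indeed, if $e_1$ is visible from $A$, toggling it changes $c_A$. Otherwise no link of $\theta$ is visible from $A$, by Lemma B.4, and Lemma A.1 applies.

A level can be raised by adding links of its thread. By (3), $D$ is therefore increasing in the levels of either graph. For parts $Z,Z'$ of one thread, write $Z\preceq Z'$ if replacing $Z$ by $Z'$ never removes an element of $D$, whatever is selected for the other threads. Both level orders list the parts in nondecreasing order for this preorder. Hence the preorder is total, and the $i$-th parts of the two lists are equivalent.

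Match $e_i$ with $e'_i$ in every thread. The assignments $\sigma,\sigma'$ of corresponding states then select equivalent parts. Replacing one part at a time gives $D(\sigma)=D(\sigma')$. This proves the claim about $\Delta$. By (3), it proves the claim about visibility for the first links, and Lemma B.4 extends it to the others. ∎

*Proof of Theorem 1.* By (F1), the atoms of $\mu$ correspond bijectively to the cores of either model. Moreover, two atoms have the same $A$-marginal exactly when they have the same $c_A$. If $|E'|\le|E|$, apply Lemma B.1 and Proposition B.5, taking $\Delta(H)$ to be the set of conditional dependencies of $P_H$. This map is increasing by (F3). If $p'$ is also generic, exchanging the models gives $|E'|\le|E|$. ∎

## C Details on Graph Recovery

**Lemma C.1.** Let $G$ be reduced with $F=\emptyset$. Then $G$ is determined, up to the names of hidden vertices, by the sets $\mathrm{vis}_A(s)$ and the observed pairs having a common ancestor in each $G_s$.

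*Proof.* **Heads.** The *signature* of a vertex $v$ is the map
$$s\mapsto\{A\in O:v\text{ reaches }A\text{ in }G_s\}.$$
The signature of the head of every link is given.

Distinct vertices $u,v$ have distinct signatures. Suppose $u$ is at least as close to $O$ as $v$, and let $s$ be a shortest path from $u$ to $O$. Then $v$ is hidden and is not on this path, so only $u$ reaches $O$ in $G_s$. An observed vertex is recognized from its signature at $s=\emptyset$. Thus all heads are determined.

**Tails that are heads.** For a head $v$, the minimal states in which $v$ reaches $A$ are the paths from $v$ to $A$. A link $e$ is first on such a path $\gamma$ exactly when $\gamma\setminus\{e\}$ is a path from the head of $e$ to $A$. By (R1), this finds all links out of $v$.

**Observed tails.** The tail of $e$ is $A$ exactly when there is a path $\gamma$ from the head of $e$ to some $B\in O$ such that $e\notin\mathrm{vis}_A(\gamma)$, and $A,B$ have a common ancestor in the state $\gamma\cup\{e\}$. Necessity follows from (R1). For sufficiency, $A$ is not on $\gamma$ but must be incident to an active link, so it is the tail of $e$.

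**Hidden sources.** All remaining links start at hidden sources. For two of them, write $e\sim f$ if there are paths $\gamma,\gamma'$ from their heads to observed $A\ne B$, such that $A,B$ have a common ancestor in $\gamma\cup\gamma'\cup\{e,f\}$ but not in $\gamma\cup\gamma'$. The given information determines this relation.

If $e\sim f$, their tails coincide, because adding sources with one active link each creates no new common ancestry. Conversely, $e\sim f$ holds if the tails coincide and the paths can be chosen disjoint.

By (R2), a source with several links has such a pair $e,f$, with disjoint paths $\gamma,\gamma'$. Let $g$ be another of its links. Follow a path from the head of $g$ towards $O$, and continue along $\gamma$ or $\gamma'$ as soon as one of them is met. The resulting path is disjoint from at least one of them. So $g\sim e$ or $g\sim f$. The hidden sources are therefore the connected components of $\sim$. ∎

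*Proof of Theorem 2.* By (F2), common ancestry is equivalent to dependence. Theorem 1 thus provides the information required by Lemma C.1. ∎

*Proof of Proposition 5.2.* It suffices to split one source $u$. A single source can simulate separate ones by emitting a tuple with independent coordinates, one for each link.

Conversely, let $u$ violate (R2). By Menger's theorem, some vertex $b\ne u$ lies on every path from $u$ to $O$. Let $U$ be the set of vertices other than $b$ all of whose paths to $O$ contain $b$. These vertices are hidden, they include $u$, and every link leaving $U$ enters $b$.

In the split graph, let each vertex of $U\setminus\{u\}$ transmit a record of its noise and its inputs. Let inactive links out of these vertices, and out of the new sources, transmit a reserved symbol. Add a copy of $\eta_u$ to the noise of $b$. From the records, $b$ can recursively compute every input it would have received in the original model, and then apply its original mechanism. This preserves each $P_s$.

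Splitting does not change visibility. It does not change common ancestry of observed pairs either, since $b$ is a common ancestor whenever $u$ is. Both constructions therefore preserve faithfulness. ∎

*Proof of Corollary 5.3.* The graphs $G$ and $G^\circ$ have the same visibility sets, and hence the same generic frequencies. Proposition 5.2 and Lemma 3.6 show that 1 implies 2 and 3. Proposition 5.2 and Theorem 2 show that 3 implies 1. Given 2, assume without loss of generality that $|E'|\le|E|$, and apply the same two results to a faithful model on $G$ with generic frequencies. ∎

## D Details on Estimation

*Proof of Theorem 3.* The expected Kolmogorov error of the empirical law of $b$ IID points in $\mathbb R^O$ is at most $C_{|O|}b^{-1/2}$ [26]. Couple the empirical law of the block of a uniformly chosen data point with the true law of that point. This gives
$$W_1(\hat\mu,\mu)\le O_P(b_N^{-1/2})+\chi_N+\|\pi_N-\pi\|_1=o_P(\varepsilon_N^2).$$
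All subsequent statements hold with probability tending to one.

Moving each atom of $\mu$ to the nearest block law gives a candidate in step 2. Hence $\nu$ has at most $|\Omega|$ atoms, and $W_1(\nu,\mu)\le2\varepsilon_N^2$.

The atoms of $\mu$ have positive weights, so each is within $O(\varepsilon_N^2)$ of an atom of $\nu$. They are also distinct, so this matching is a bijection. Any discrepancy in weight must be transported over a distance bounded away from zero. Therefore $\|\hat w-w(p)\|=O(\varepsilon_N^2)$, and all declarations in step 3 are correct.

The true graph passes step 4, because $\Phi$ is smooth and fixes $w(p)$. Each of the finitely many competitors with $\Phi'(w(p))\ne w(p)$ fails. So the returned graph is a competitor with $\Phi'(w(p))=w(p)$. Apply Proposition B.5, with $\Delta$ the set of observed pairs having a common ancestor, and then Lemma C.1. ∎

## E Details on Markov Indicators

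### E.1 Recovering the Indicators

Consider any output process which, given the chains, is independent over time with law $\Gamma_{s(t)}$. Discard the links on which $\Gamma$ does not depend. Put
$$\varphi_e=\frac{1[e\in s]-p_e}{\sqrt{p_e(1-p_e)}},\qquad \varphi_S=\prod_{e\in S}\varphi_e,\qquad \hat\Gamma(S)=\mathbb E[\varphi_S\Gamma_s].$$
Then $\Gamma_s=\sum_S\hat\Gamma(S)\varphi_S(s)$. Call the dynamics **non-degenerate** if:

- (N1) The eigenvalues other than $1$ of all the $Q_e$, listed with multiplicity, are nonzero and multiplicatively independent.
- (N2) In an eigenbasis of $Q_e$, all off-diagonal entries of $J_e=\operatorname{diag}(r_e)$ are nonzero.
- (N3) The family $\{S:\hat\Gamma(S)\ne0\}$ contains all singletons and is closed under subsets.

**Lemma E.1.** For fixed $\Gamma$ and $(r_e)$, these conditions hold for almost all $(Q_e)$.

*Proof.* We work in the affine space of tuples of matrices with row sums one.

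(N1) Write a proposed multiplicative relation as a difference of two monomials. Multiply it over all orderings of the nontrivial eigenvalues of each matrix. The result is a polynomial in the matrix entries. It is nonzero, since triangular matrices with row sums one have arbitrary nontrivial eigenvalues. There are countably many relations, and the singular matrices also form a null set.

(N2) Drop the index $e$, and let $\Pi_j$ be the spectral projections. The condition is the non-vanishing of $\prod_{j\ne k}\operatorname{tr}(\Pi_jJ\Pi_kJ)$. This expression is symmetric in the eigenvalues, and hence rational in $Q$. It suffices to find one suitable basis $v_0=\mathbf 1,v_1,\dots$

The entries of $J$ are rational functions of the basis, so each entry $(j,k)$ can be treated separately. If $k=0$, take $v_j=r$. If $j=0$, take $v_k=r-\frac12\mathbf 1$, so that $Jv_k=\frac12v_k+\frac14\mathbf 1$. Otherwise take $v_k$ non-constant on one level set of $r$ and nonzero on the other, and put $v_j=Jv_k$. In each case the chosen vectors and $\mathbf 1$ are independent, and the entry is nonzero.

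(N3) The coefficient $\hat\Gamma(S)$ is a positive multiple of the derivative $\partial_S$ of the polynomial $p\mapsto\sum_s\pi(s)\Gamma_s$. The sets $S$ for which this derivative is not identically zero have the required properties. Each $p_e$ is a non-constant rational function of $Q_e$. Under Lebesgue measure the $p_e$ are therefore independent and atomless, and almost surely avoid the zeros of these derivatives. ∎

**Lemma E.2.** Under non-degeneracy, the three-time laws of the output determine $\Gamma$ and $p$, up to renaming links and exchanging "active" with "inactive" for individual links.

*Proof.* Let $N$ be the matrix of multiplication by $\varphi_e$ in an eigenbasis of $Q_e$ starting with $\mathbf 1$. For $h,h'\ge0$,
$$\mathbb E[\varphi_e(0)\varphi_e(h)]=\sum_ja_j\lambda_j^h,\qquad \mathbb E[\varphi_e(-h)\varphi_e(0)\varphi_e(h')]=\sum_{j,k}b_{jk}\lambda_j^h\lambda_k^{h'}.$$
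The sums run over the nontrivial eigenvalues, with $a_j=N_{0j}N_{j0}$ and $b_{jk}=N_{0j}N_{jk}N_{k0}$. By (N2), $a_j\ne0$, and $b_{jk}\ne0$ for $j\ne k$. Also $\sum_ja_j=1$.

For positive lags, the two-time and three-time laws are
$$\sum_S\hat\Gamma(S)^{\otimes2}\prod_{e\in S}\mathbb E[\varphi_e(0)\varphi_e(h)]=\sum_\alpha C(\alpha)\alpha^h,$$
$$\sum_{S,T}\hat\Gamma(S)\otimes\mathbb E\big[\varphi_S(-h)\Gamma_{s(0)}\varphi_T(h')\big]\otimes\hat\Gamma(T)=\sum_{\alpha,\beta}C(\alpha,\beta)\alpha^h\beta^{h'}.$$
Each $\alpha$ is a product of one nontrivial eigenvalue per link in some set, which we call its *support*. By (N1), these products are distinct and nonzero, so the laws determine all coefficients.

Conditioning on the chains at time $0$ shows that the term $(S,T)$ involves only $\alpha$ with support $S$ and $\beta$ with support $T$. Setting $h=h'=0$ in that term gives
$$\sum_{\operatorname{supp}\alpha=S,\ \operatorname{supp}\beta=T}C(\alpha,\beta)=\hat\Gamma(S)\otimes\mathbb E[\varphi_S\varphi_T\Gamma_s]\otimes\hat\Gamma(T).\tag{4}$$

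*Step 1 (eigenvalues).* Let $\Lambda=\{\alpha\ne1:C(\alpha)\ne0\}$. By (N1) and (N3), the individual eigenvalues are exactly the members of $\Lambda$ that are not products of two members.

*Step 2 (links).* Let $\lambda\ne\lambda'$ be eigenvalues. If they belong to the same link $e$, then $C(\lambda\lambda')=0$, whereas $C(\lambda,\lambda')=b_{jk}\hat\Gamma(\{e\})^{\otimes3}\ne0$. If they belong to different links $e,f$, each of these two coefficients vanishes exactly when $\hat\Gamma(\{e,f\})=0$. This determines the grouping of eigenvalues into links, and hence all supports.

*Step 3 (coefficients).* Summing $C(\lambda)$ over the eigenvalues of $e$ gives $\hat\Gamma(\{e\})^{\otimes2}$. The remaining choice of sign corresponds to exchanging "active" and "inactive". Fix these signs.

The one-time law is $\hat\Gamma(\emptyset)$. Equation (4) with $S=T=\{e\}$ determines
$$\mathbb E[\varphi_e^2\Gamma_s]=\hat\Gamma(\emptyset)+\frac{1-2p_e}{\sqrt{p_e(1-p_e)}}\,\hat\Gamma(\{e\}),$$
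and hence $p_e$. Finally, induct on $|S|$, and let $e\notin S$. If $\hat\Gamma(S)\ne0$, then (4) with $T=\{e\}$ determines $\hat\Gamma(S\cup\{e\})$. Otherwise that coefficient vanishes by (N3). ∎

### E.2 Recovering the Skeleton

**Lemma E.3.** For acyclic $G$, the cycle space of $\widehat G$ over $\mathbb F_2$ is spanned by the cycles of virtual edges and the treks closed by their virtual edges.

*Proof.* Let $g$ be an $\mathbb F_2$-weighting of the edges that sums to zero on these cycles. It suffices to find a potential $\phi$ with $g(uv)=\phi(u)+\phi(v)$ on every edge. The virtual edges admit a potential on $O$. After subtracting it, we may assume that all virtual edges and all treks have weight zero.

A *route* is a directed path in the trek graph that ends at its first observed vertex. We claim that all routes from a hidden $v$ have the same weight. We use induction in reverse topological order.

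Choose a trek through $v$. It consists of two directed sides $S,S'$ with a common start, where $v\in S$ and $S'$ may have length zero. Write $S[x..]$ for the part of $S$ from $x$ onwards. Let $\rho$ be a route from $v$.

*Case 1: $\rho$ does not meet $S'$ after $v$.* By acyclicity, replacing $S[v..]$ by $\rho$ gives another trek. Hence $g(\rho)=g(S[v..])$.

*Case 2: $\rho$ meets $S'$ after $v$, first at $y$.* Let $x$ be the last vertex of $\rho$ on $S$ before $y$. By induction at $y$, we may replace the rest of $\rho$ by $S'[y..]$ without changing its weight. The part of this route from $x$ onwards forms a trek with $S[x..]$, so these two pieces have equal weight. We may therefore replace it by $S[x..]$. The resulting route falls under Case 1.

Define $\phi(v)$ as this common weight, and put $\phi=0$ on $O$. A link with hidden tail, followed by a route from its head, is a route. A link with observed tail, followed by a suitable route from its head, is a trek. In both cases $g(uv)=\phi(u)+\phi(v)$. ∎

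*Proof of Theorem 4.* For (a), apply Lemma E.2 with $\Gamma_s=P_s$. Its ambiguities do not affect $\mu$.

For (b), let $\Gamma_s$ be the point mass at $I(s)$. By (F2), two observed variables are dependent exactly when an active collider-free path joins them in the skeleton. Such a path is a concatenation of treks. Hence $I$ depends exactly on the links of the trek graph, and it is increasing in each of them. Lemma E.2 recovers $I$, and monotonicity determines which value of each indicator means "active".

The minimal states with $I(s)\ne\emptyset$ are the treks, and $I(s)$ names their endpoints. By Lemma E.3, we know the cycle space of the connected graph $\widehat G$. Its dimension determines the number of vertices.

Whitney's theorem [24] states that two graphs without isolated vertices, having the same edges and the same cycles, are 2-isomorphic. That is, they differ by cutting and gluing at single vertices and by twists at two-vertex cuts. If one is loopless and 3-connected, they are isomorphic with edge labels preserved. This completes the proof. ∎
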